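# Opponents with a Limit: Two Deterministic Payoff-Based Learners Can Always Converge, but Three Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several learners play a repeated finite game together with outsiders whose policies settle down. Each learner observes only its own payoff vector. We ask whether the learners can approach the set of Nash equilibria of the game that the outsiders leave them in the limit. Assuming a common clock, known labels and known numbers of actions, we show the following. (a) If the outsiders are *eventually stationary*, any number of learners can reach an exact equilibrium in finite time, with regret $O(\sqrt T)$ against arbitrary opponents. (b) If the outsiders' policies merely *have a limit*, two learners can still converge in every game, with regret $\epsilon T+O(\sqrt T)$ for any prescribed $\epsilon>0$. (c) For three or more learners, no deterministic rules converge against all outsiders with a limit, even with unlimited memory and full knowledge of the game. This holds on a nonempty open set of games. Independent randomization does not help if the outsider can react to current policies.

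## 1 Introduction

A multiagent learning algorithm is usually judged by what it achieves against each of several classes of opponents. Banerjee and Peng [1] designed $RV_{\sigma(t)}$ for three classes. It aims at a near-best response against eventually stationary opponents, no regret against arbitrary ones, and equilibrium in self-play in some games. They point out that eventual stationarity is more restrictive than having a limit, the condition used in [2, 3]. They also suggest that observing one's own payoff vector can replace observing the others' policies.

These remarks lead to a requirement that contains both best response and self-play convergence. Suppose that $k$ agents are learners who see only their payoff vectors, and that the policies of the other agents have a limit. Can the learners approach the equilibria of the limiting game? For $k=1$ this asks for a best response, and without outsiders it asks for convergence in self-play. In general it asks whether equilibrium learning can survive payoff errors that vanish at an unknown rate.

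For deterministic rules we settle the question: it can be done in all games exactly when $k\le2$. For two learners we give rules that need no payoff matrix, no equilibrium and no genericity assumption (Theorem 7). For three or more, we give an open set of games in which all rules fail (Theorem 9).

The obstruction disappears if the outsiders are eventually stationary (Theorem 1). It also disappears if the learners know the game and observe the outsiders' policies, since they can then play an agreed equilibrium against the last policies seen. So the two assumptions highlighted in [1] cannot both be relaxed in mixed populations.

Our positive results are existence theorems, with rules that signal through play and are not claimed to be efficient. The negative result concerns exact convergence. It does not exclude a fixed positive tolerance or a sparse set of bad rounds.

Sections 2 and 3 give definitions and earlier work. Section 4 describes the rules, Section 5 contains the analysis, and Section 6 concludes.

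## 2 Multiagent Reinforcement Learning

A finite game with payoffs in $[0,1]$ is played in rounds $t=1,2,\dots$. Agents $1,\dots,k$ are *learners*, with mixed policies $\pi_i^t$. The rest are *outsiders*, with joint policy $q^t$. We write $\mathbf 1_a$ for a pure policy, $|\cdot|$ for the $\ell_1$ norm of policies and profiles, and $\|\cdot\|$ for the maximum norm of payoffs.

**Definition 1.** The *induced game* $G(q)$ is the game among the learners when the outsiders play $q$. The *payoff vector* $v_i^t$ lists the expected payoffs of $i$'s actions against $\pi_{-i}^t$ in $G(q^t)$. A *rule* maps a learner's own past policies and payoff vectors to its next policy. A *randomized rule* maps them measurably to a distribution over policies, and different learners draw independently.

In a game among the learners with expected payoffs $V_i$, the *gaps* of a profile are
$$g_i(\pi)=\max_aV_i(a,\pi_{-i})-V_i(\pi),\qquad g=\max_i g_i .$$
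The Nash equilibria are the zeros of $g$.

**Definition 2.** The outsiders *have a limit* if $q^t\to q$. They are *eventually stationary* if $q^t=q$ for all large $t$. In either case the learners *converge* if the distance from $\pi^t$ to the set of equilibria of $G(q)$ tends to zero.

By compactness, convergence is equivalent to $g(\pi^t)\to0$ in $G(q)$. Relative to that game, the learners observe
$$v_i^t=V_i(\cdot,\pi_{-i}^t)+e_i^t,$$
with *disturbances* $e_i^t\to0$.

**Definition 3.** The *regret* of learner $i$ is $Rg_i^T=\max_a\sum_{t\le T}\big(v_i^t(a)-\pi_i^t\cdot v_i^t\big)$.

Hedge with a decreasing learning rate has regret $O(\sqrt T)$ on every sequence of payoff vectors [6].

We also use two standard facts about equilibria. First, the equilibrium set has finitely many connected components [4]. Second, every relatively open set $U$ of profiles with no equilibrium on its boundary has an integer *index*, the fixed point index of Nash's map [5]. It has these properties:

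- The whole profile space has index 1.
- If finitely many disjoint such subsets of $U$ contain all the equilibria in $U$, their indices sum to the index of $U$.
- The index of $U$ is unchanged by sufficiently small changes of the game.

## 3 Related Work

Bowling and Veloso [2] proposed best response and convergence as criteria for a learner, and Weinberg and Rosenschein [3] studied a learner facing opponents with a limit. AWESOME [7] handles eventually stationary opponents and self-play, using a commonly known equilibrium. Vu, Powers and Shoham [8] give payoff guarantees in populations that mix learners with other agents.

In a fixed game, payoff-based search can find approximate equilibria [9], and it can converge almost surely in generic games [10]. Smooth calibration gives approximate equilibrium play in most rounds [11]. Convergence under vanishing perturbations is known for special classes, including zero-sum and potential games [12] and games with a strictly monotone limit [13]. Toonsi and Shamma [14] obtain local convergence that persists in nearby games, and they study best response to convergent payoff vectors. Theorem 7 is global and covers all two-learner games.

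The impossibility results of Hart and Mas-Colell [15] and Milionis et al. [16] concern dynamics whose state is the current profile. Babichenko [17] proves impossibility results for finding pure equilibria from payoffs. Shah and Marden [18] show that one deviant can defeat welfare-maximizing learning. Theorem 9 accepts any mixed equilibrium and allows arbitrary memory, time dependence and knowledge of the game.

We borrow several ideas. Communication through play is standard [19], and waking a content agent by changing its payoffs appears in [20]. Seeking components that survive perturbations follows [4]. Lemma 8 adapts the locking sequences of Blum and Blum [21], and the last step of Theorem 9 is an indistinguishability argument of the kind used for coordinated attack [22].

## 4 Our Approach: Signals That Fade with the Gap

Our rules make the following assumptions:

1. A learner observes only its own payoff vector.
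2. It knows the round number, its label, and the number of actions of every learner.
3. It can compute with real numbers without limits on time or memory.

Each learner keeps a *base* policy, initially uniform, and plays it unless told otherwise.

**SWEEP, for any number of learners.** Sessions of a fixed length $L$ start in rounds $L,2L,4L,\dots$. All learners begin a session asleep, and sleepers play their bases.

1. In the first round, a learner wakes if its base is not a best response to its payoff vector.
2. There follow $k$ sweeps through all pure profiles $a$ of the learners, in which an awake learner $i$ plays $a_i$. A sleeper whose payoff vector differs at any time from that of step 1 wakes at the end of that sweep. In the last sweep, each awake learner records its payoff vectors in a table $T_i(a)$. Say that $j$ *influences* $i$ if $T_i$ depends on $a_j$.
3. To broadcast $c\in[0,1]$, learner $j$ uses one round for each pair $(a,a_j')$. It plays $(1-c)\mathbf 1_{a_j}+c\mathbf 1_{a_j'}$ while the other awake learners follow $a$. In each of $k$ stages, every awake learner broadcasts in its own time slot all the tables it knows, with flags for the missing ones.
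4. Take the strongly connected components of the influence graph with ancestors first. Each selects the lexicographically least equilibrium of its game, given its ancestors' selections. These become the new bases of the awake learners.

Between sessions, a learner plays its base until the base first fails to be a best response. It then uses Hedge until the next session. In both of our rules, Hedge is updated only in rounds where it is used.

**ECHO, for two learners.** Write profiles as $z=(x,y)$. In a game $G=(A,B)$, the undisturbed payoff vectors are $Ay$ and $Bx$. Put
$$\alpha=\max_{j,l}\|A(\mathbf 1_j-\mathbf 1_l)\|,\qquad \beta=\max_{j,l}\|B(\mathbf 1_j-\mathbf 1_l)\|,\qquad \mu=\min(\alpha,\beta).$$

Learner 2 makes a *pulse of size* $a$ by playing $(1-a)y+a\mathbf 1_j$ for each action $j$ in turn. Learner 1's *reading* is the diameter of the payoff vectors it receives, which is $\alpha a$ without disturbances.

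To send $c\in[0,1]$ *at volume* $a$, learner 2 makes pulses of sizes $a$ and $ac$, and learner 1 divides the second reading by the first. The reading of a message is that of its first pulse. Once told $a$, learner 1 can also recover the columns of $A$ from that pulse and from $Ay$. The same operations work in the other direction. Decoded numbers, matrices and policies are projected onto their legal ranges, and division by zero returns zero. Hats denote quantities computed from estimates.

**Definition 4 (Solid equilibrium).** For $0<\lambda\le1$, an equilibrium $z$ is *$\lambda$-solid* if, for every integer $\ell$ with $2^{-\ell}\le\lambda$, the connected component of $\{g<2^{-\ell}\}$ containing $z$ has nonzero index.

Lemma 5 shows that such equilibria exist. Let $\theta(a)=(a/40)^9$.

**Definition 5 (Plan).** Given $\hat G$, $\hat z$ and $\lambda>0$, a *route* is a sequence $\hat z=z_0,z_1,\dots,z_n$ with $n\ge1$ and steps at most $\theta(\lambda)/2$, ending at a $\lambda$-solid equilibrium of $\hat G$. Its *height* is $\max_l\hat g(z_l)$. Let $h$ be the infimum of the heights. The *plan* is a fixed choice of route with the fewest points among those of height at most $h+\lambda/4$. Its *waypoints* are $z_1,\dots,z_n$.

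The points $z_0,z_2,z_4,\dots$ of a plan are pairwise more than $\theta(\lambda)/2$ apart. Hence plans with $\lambda\ge b>0$ have bounded length.

Learner 1 stores a volume $\lambda$ and a list of waypoints, initially empty. Time is divided into *frames* of fixed length, each with the following steps.

1. Both learners play their bases. Learner $i$ computes the gap $\gamma_i$ of its base against the vector received.
2. Learner 2 makes a pulse of size $\gamma_2$. Learner 1 sets $w$ to the larger of its reading and $\gamma_1$. If its list is empty or $w>2\lambda$, it clears the list and sets $\lambda=w$. Such a frame is *fresh*.
3. Learner 1 sends $\lambda$ at volume $\lambda$. Learner 2 gets a reading $s$ and estimates $B$. It sends $s$, $y$ and this estimate at volume $s$. Learner 1 gets a reading $r$ and forms $\hat G$ and $\hat z=(x,\hat y)$.
4. In a fresh frame with $\lambda>0$, learner 1 adopts the plan if
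$$r\ge\theta(\lambda)\quad\text{and}\quad h\le13\hat\mu^{1/4}+\lambda/2.\tag{1}$$
5. At volume $\lambda$, learner 1 sends a bit saying whether it has a waypoint, and the second component of the next waypoint (arbitrary if there is none).
6. If it has a waypoint, learner 1 moves its base to the first component and deletes the waypoint. If the decoded bit exceeds $1/2$ and $s\ge\theta(\gamma_2)$, learner 2 moves its base straight to the decoded policy, stopping early if it has travelled distance $s$. A learner whose condition fails takes a *greedy step* instead: it moves its base a fraction $\gamma_i$ of the way to a best action from step 1.

**ECHO$_\epsilon$** adds a safeguard. Period $j$ consists of frames $2^j,\dots,2^{j+1}-1$. Suppose that a learner observes a gap of its own above $\epsilon$ in more than $j$ rounds of period $j$. It then finishes the frame, freezes its state, and uses Hedge until the period ends.

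## 5 Analysis

Constants in $O(\cdot)$ depend only on the number of learners and their numbers of actions.

### 5.1 Convergence against eventually stationary opponents

**Theorem 1.** *Suppose that the outsiders are stationary from round $\tau$ on. Then, from some round $O(\tau)$ on, SWEEP learners play a fixed Nash equilibrium of the induced game.*

**Proof.** Consider the first session that starts at or after $\tau$. If a sweep wakes nobody, later sweeps repeat it. At most $k-1$ sweeps can wake someone, so the last wakes nobody. By multilinearity, the sleepers' payoff vectors are then independent of the awake learners' policies, and the sleepers' bases remain best responses.

During a broadcast by $j$, learner $i$ receives the vectors $(1-c)T_i(a)+cT_i(a_j',a_{-j})$. These determine $c$ if $j$ influences $i$. After $k$ stages, each awake learner therefore knows the tables of all its ancestors and can compute its part of step 4.

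The new bases form an equilibrium. Nobody wakes or switches to Hedge again. □

### 5.2 No-regret property

**Theorem 2.** *Against arbitrary behavior of all other agents, SWEEP has regret $O(\sqrt T)$ and ECHO$_\epsilon$ has regret at most $\epsilon T+O(\sqrt T)$.*

**Proof.** The Hedge rounds contribute $O(\sqrt T)$. Any other round contributes at most the gap observed in it. Under SWEEP this gap is positive in only $O(\log T)$ such rounds. Under ECHO$_\epsilon$ it exceeds $\epsilon$ in only $O(\log^2T)$ such rounds. □

### 5.3 Convergence of two learners against opponents with a limit

Fix $G=(A,B)$, and suppose that all disturbances have norm at most $\eta$. Unless an argument is shown, gaps are those of the bases in $G$ at the start of a frame. Primes refer to the next frame. Since $\|A(y-\tilde y)\|\le\alpha|y-\tilde y|/2$,
$$|g_1(x,y)-g_1(\tilde x,\tilde y)|\le|x-\tilde x|+\alpha|y-\tilde y|.\tag{2}$$
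The symmetric bound holds for $g_2$ with $\beta$, so $g$ is 1-Lipschitz.

We have $|\gamma_i-g_i|\le2\eta$, and readings err by at most $2\eta$. With $\lambda$ taken after step 2, this gives
$$|w-\max(g_1,\alpha g_2)|\le4\eta,\quad w\le2\lambda,\quad|s-\beta\lambda|\le2\eta,\quad|r-\alpha\beta\lambda|\le4\eta.\tag{3}$$
If $\tilde z$ is any profile played in the frame, or the next pair of bases, then
$$|\tilde z-z|\le4(g+\lambda+2\eta).\tag{4}$$

**Lemma 3 (Greedy steps).**

*(i) A greedy step by learner 1 gives $g_1'\le g_1-g_1^2+\alpha|y'-y|+4\eta$, and symmetrically for learner 2.*

*(ii) If $a_0,a_1,\dots\in[0,1]$ satisfy $a_{n+1}\le a_n-a_n^2+c$ with $c>0$, then $a_n\le3\sqrt c$ for $n\ge1/c$.*

*(iii) If $\mu>0$, $\eta$ is small enough, and both learners keep taking greedy steps, then $g\le10\mu^{1/4}$ after a bounded number of frames.*

**Proof.** (i) The chosen action is within $2\eta$ of the best against $y$. So $g_1(x',y)\le(1-\gamma_1)g_1+2\eta\le g_1-g_1^2+4\eta$. Now apply (2).

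(ii) We may assume $c\le1$. The sequence falls by at least $c$ while it is at least $\sqrt{2c}$, and it never rises by more than $c$.

(iii) By symmetry let $\mu=\alpha$. Parts (i) and (ii) with $c=3\mu$ give $g_1\le3\sqrt{3\mu}$. From then on $|x'-x|\le6\sqrt{3\mu}+4\eta$, so they apply to $g_2$ with $c=11\sqrt\mu$. □

**Lemma 4 (Low paths).** *In any game with $\mu>0$, each profile $z$ is joined to each equilibrium $z^*$ by a path on which the gap is at most $g(z)+2\mu$.*

**Proof.** By symmetry let $\mu=\alpha$. Take a continuous response $f$ with $g_2(\tilde x,f(\tilde x))\le\mu$ for all $\tilde x$, such as a sufficiently sharp softmax. Move $y$ linearly to $f(x)$. Next move $x$ linearly to $x^*$ while learner 2 follows $f$. Finally move linearly to $y^*$.

Along this path $g_2\le\max(g(z),\mu)$. By (2), $g_1(x,\cdot)\le g(z)+2\mu$ and $g_1(x^*,\cdot)\le2\mu$. Since $g_1$ is affine in its first argument, the bound follows. □

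Let $C_1,\dots,C_m$ be the components of the equilibrium set of $G$. Choose open neighborhoods $W_j\supset C_j$ with disjoint closures, and $h_0>0$ with $\{g\le2h_0\}\subset\bigcup_jW_j$. Call $W_j$ *firm* if its index is nonzero.

**Lemma 5 (Solid equilibria).**

*(i) Every game has a $\lambda$-solid equilibrium for every $\lambda\in(0,1]$.*

*(ii) If $\hat G$ is close enough to $G$ and $\lambda\le h_0$, each firm $W_j$ contains a $\lambda$-solid equilibrium of $\hat G$.*

*(iii) Fix $b>0$. If $\hat G$ is close enough to $G$ and $\lambda\ge b$, every $\lambda$-solid equilibrium of $\hat G$ lies in a firm $W_j$.*

**Proof.** For (i), let $W$ be the whole space and $\hat G$ any game. For (ii), let $W=W_j$. In both cases $W$ has nonzero index in $\hat G$.

Take the least $\ell$ with $2^{-\ell}\le\lambda$. Each component of $\{\hat g<2^{-\ell}\}$ is open, has no equilibrium on its boundary, and lies inside $W$ or is disjoint from it. Finitely many components cover the equilibria, so some component $K_\ell\subset W$ has nonzero index. Repeating the argument inside $K_\ell$ gives components of nonzero index at every later level, with $\overline{K_{\ell+1}}\subset K_\ell$. By compactness they have a common point, which is a $\lambda$-solid equilibrium.

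For (iii), fix $\ell$ with $2^{-\ell}\le\min(b,h_0)$. Let $U_j\subset W_j$ be the component of $\{g<2^{-\ell-1}\}$ containing $C_j$. If $\hat G$ is close to $G$, the sets $U_j$ cover its equilibria and lie in $\{\hat g<2^{-\ell}\}$. The component of the latter set that contains $U_j$ lies in $W_j$ and contains all equilibria of $\hat G$ in $W_j$. It therefore has the index of $W_j$. A solid equilibrium in $U_j$ forces this index to be nonzero. □

The next lemma is the main step. It holds from every *state*, meaning any bases, volume and list that the rules could have produced from some past observations.

**Lemma 6 (Robustness).** *For every $G$ and $\varepsilon>0$ there are $\eta>0$ and $N$ with the following property. If ECHO is run from any state with disturbances at most $\eta$, then at most $N$ rounds have gap above $\varepsilon$.*

**Proof.** We choose a small $b>0$, and then $\eta\le b/4$ small in terms of $b$. "Bounded" means bounded in terms of $G$ and $b$. An initial plan with $\lambda\ge b$ lasts a bounded number of frames, which we ignore.

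**Case 1: $\mu=0$.** By (3), $r\le4\eta<\theta(b)$ for small $\eta$. So every plan in use has $\lambda<b$, and $\lambda\le\max(b,w)$ in all frames.

When learner 1 follows a waypoint, $g_1\le3b$ and it moves at most $b$. When learner 2 follows a message, $g_2\le40s^{1/9}+2\eta$ and it moves at most $s$. With Lemma 3(i), every frame therefore satisfies
$$g_1'\le g_1-g_1^2+\alpha|y'-y|+O(b),\qquad |x'-x|\le2g_1+O(b),$$
$$g_2'\le g_2-g_2^2+\beta|x'-x|+O(b+s^{1/9}),\qquad |y'-y|\le2g_2+s+O(b).$$

Call a quantity *negligible* if, after boundedly many frames, it stays below a bound that tends to zero with $b$. We apply Lemma 3(ii) and (3) repeatedly.

- If $\alpha=0$, then $g_1$ is negligible. Hence so are $w$, $\lambda$, $s$ and $|x'-x|$, and then $g_2$.
- If $\beta=0$, then $s\le2\eta$ and $g_2$ is negligible. Hence so are $|y'-y|$, then $g_1$, and then $\lambda$.

In both cases (4) finishes the proof.

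**Case 2: $\mu>0$.** Call a frame *loud* if $\lambda\ge b$ and *quiet* otherwise. We write $o(1)$ for errors that tend to zero uniformly with $\eta$, for fixed $G$ and $b$. In a loud frame the readings $r$ and $s$ are bounded away from zero, so all messages and estimates have error $o(1)$.

*Step 1: Adoption.* In a fresh loud frame,
$$\lambda=w\le g+4\eta\le h+o(1).\tag{5}$$
If the second test in (1) holds, then $\lambda\le26\mu^{1/4}+o(1)$. The first test then holds too, because
$$r\ge\mu^2\lambda-4\eta\ge\lambda^9/27^8-4\eta\ge\theta(\lambda).$$
Lemmas 4 and 5(i) give $h\le g+2\mu+o(1)$. So a fresh loud frame adopts a plan whenever $g\le10\mu^{1/4}$.

*Step 2: Execution.* A plan adopted in a loud frame has height at most
$$13\mu^{1/4}+\tfrac34\lambda+o(1)\le32.5\,\mu^{1/4}+o(1).\tag{6}$$
We claim that, while it is in use, the bases track its points with error $o(1)$. This is true at $z_0$.

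If it is true at the start of a frame, then $g_2\le33\mu^{1/4}$. Also $\alpha g_2\le3\lambda$ by (3). Hence
$$\beta\lambda\ge\mu^2g_2/3\ge g_2^9/(3\cdot33^8)\ge2\theta(g_2),$$
which gives $s\ge\theta(\gamma_2)$. By (1) and (3), the decoded waypoint is within $\theta(\lambda)/2+o(1)\le\beta\lambda/2+o(1)\le s$ of $y$. Learner 2 therefore moves all the way to it, so errors do not accumulate.

*Step 3: Journeys.* Suppose that such a plan is dropped because the volume rises to $\tilde\lambda>2\lambda$. One available route follows the rest of the old plan and then a path from Lemma 4. By (6), its height is at most $13\mu^{1/4}+\frac34\lambda+o(1)$. Since $\tilde\lambda/2>\frac34\lambda+b/4$, a new plan is adopted.

The volume lies in $[b,1]$, so it can double only boundedly often. Thus some plan is completed within boundedly many frames. Call the frames from the first adoption to this completion a *journey*. By Lemma 5(iii), a journey ends within $o(1)$ of some $C_j$ with $W_j$ firm.

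*Step 4: The form of the run.* Put $D=21/\alpha$. In a quiet frame, (3) gives $g\le3b/\alpha$. By (4), the bases move at most $Db$, and every profile played and the next bases have gap at most $Db$. Take $b$ with $Db\le10\mu^{1/4}$.

By Step 1, a loud frame without a plan cannot follow a quiet frame or a journey. Such frames therefore form one initial stretch. Both learners take greedy steps in them, so Lemma 3(iii) bounds the length of the stretch. Afterwards the run consists of quiet frames and journeys.

*Step 5: All journeys after the first stay low.* Let $\kappa$ be the larger of $Db$ and
$$\sup\{\operatorname{dist}(z,C_j): 1\le j\le m,\ z\in W_j,\ g(z)\le Db\}.$$
By compactness, $\kappa\to0$ as $b\to0$. Choose $b$ so that $60\kappa\le\varepsilon$, and so that $7\kappa$ is less than both $h_0$ and the distance between any two of the $W_j$.

After a journey, the bases lie in a firm $W_j$ and have gap at most $Db$. Quiet frames preserve this property. Consider a journey that starts from such bases. We show that each of its plans satisfies
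$$h\le2\kappa+\lambda/2.\tag{7}$$

For the first plan $\lambda\le2\kappa\le h_0$, so Lemma 5(ii) provides a solid equilibrium in $W_j$, within $o(1)$ of $C_j$. Go straight to $C_j$, then move in small steps inside this connected set, and then step to that equilibrium. This route has height at most $\kappa+o(1)$.

If a plan satisfies (7), then $\lambda\le5\kappa$ by (5), and its height is at most $2\kappa+\frac34\lambda$. Its points and the bases that track them have gap at most $6\kappa$. Its steps are too short to leave $W_j$, so it ends within $o(1)$ of $C_j$.

If it is replaced at volume $\tilde\lambda$, then $2\lambda<\tilde\lambda\le7\kappa\le h_0$, and Lemma 5(ii) applies again. Following the old plan and then $C_j$ gives a route of height at most $2\kappa+\frac34\lambda+o(1)\le2\kappa+\tilde\lambda/2$. This proves (7) by induction.

By (4), all rounds of this journey have gap at most $60\kappa$. So gaps above $\varepsilon$ occur only in the initial frames and the first journey. □

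**Theorem 7.** *Let two learners use ECHO$_\epsilon$, for any $\epsilon>0$. Suppose that their payoff vectors have entries in $[0,1]$ and equal $Ay^t+e_1^t$ and $Bx^t+e_2^t$, where $e_1^t,e_2^t\to0$. Then their play approaches the set of Nash equilibria of $(A,B)$. In particular, they converge in every finite game against all outsiders with a limit.*

**Proof.** Take $\eta\le\epsilon/4$ and $N$ from Lemma 6 for $\varepsilon=\epsilon/2$. Choose a period $j>N$ from whose start all disturbances are at most $\eta$. Both learners begin that period running ECHO. As long as both continue, each observes a gap above $\epsilon$ at most $N$ times, so neither switches to Hedge again.

Now apply Lemma 6 for an arbitrary $\varepsilon$, starting from a sufficiently late frame. Only finitely many rounds have gap above $\varepsilon$. □

Taking a matrix with identical columns shows that either rule, used alone, approaches the best responses to any convergent sequence of payoff vectors.

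### 5.4 Impossibility for three or more learners

**Definition 6.** A game with one outsider is *rich* if its induced games include a neighborhood of some game in which all the learners' payoffs equal one constant.

The induced games form the convex hull of those induced by the outsider's actions, so richness is an open condition. Suppose that payoffs are independent and uniform on $[0,1]$, with the learners' action sets fixed. Then the probability of richness tends to one as the outsider's number of actions grows. Indeed, it suffices to have an induced game in each open orthant around the constant game $1/2$.

Suppose that $k\ge3$, that every learner has at least two actions, and that learner 2 has at least three. In this subsection:

- $x$ is the probability of learner 1's first action;
- $y$ is the probability of learner 2's third action;
- $p$ is the probability of learner 3's first action.

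Let $G$ be the game in Table 1. Any further actions of these three learners pay $-2$, and any further learners always receive 0.

**Table 1.** Payoff vectors in $G$.

| Learner | First action | Second action | Third action |
|---|---|---|---|
| 1 | $y-\frac12$ | $0$ | |
| 2 | $x-\frac12$ | $(1-2p)(x-\frac12)$ | $0$ |
| 3 | $0$ | $0$ | |

Write $G+e$ for the game in which $e_i(a)$ is added to learner $i$'s payoff for action $a$. In a rich game, one fixed positive affine rescaling puts all $G+e$ with $\|e\|\le1$ inside a simplex of induced games. The outsider can then produce any such disturbance by a policy that is affine in $e$. Convergent disturbances correspond to an outsider with a limit, so we work directly with $G$ and $e$.

Let $d=\max(|x-\frac12|,|y-\frac12|)$. All entries of Table 1 have absolute value at most $d$, whatever $p$ is. We need three facts about equilibria.

- **(E1)** If $p=0$, then $d=0$. Indeed, $x>\frac12$ forces $y=0$ and then $x=0$, while $x<\frac12$ forces $y=1$ and then $x=1$. Finally, $x=\frac12$ forces $y=\frac12$.
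- **(E2)** If $p=1$, then $d=0$ or $x=0$. Indeed, $x\ne\frac12$ now forces $y=0$.
- **(E3)** If $p=1$ and learner 2's third action is penalized by any positive amount, then $y=0$ and so $x=0$.

The idea is as follows. Near $d=0$, learners 1 and 2 cannot detect a change in $p$. Once $p$ has moved to 1, a small penalty forces them to leave. They must leave in a single simultaneous jump, and they cannot reliably agree on it.

A *script* is a finite sequence of disturbances. An extension of a script has *size* $\delta$ if all the added disturbances have norm at most $\delta$. Gaps below refer to $G$.

**Lemma 8 (Locking).** *Suppose that deterministic rules converge whenever the disturbances tend to zero. For every script $\sigma$ and all $\varepsilon,\delta\in(0,1]$, there are a finite extension $\sigma'$ of size $\delta$ and a number $\delta'\in(0,\delta]$ such that, under every extension of $\sigma'$ of size $\delta'$, all rounds after $\sigma'$ have gap at most $\varepsilon$.*

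**Proof.** Otherwise, start from $\sigma$ and, for $j=1,2,\dots$, append disturbances of norm at most $\delta/j$ up to and including a round with gap above $\varepsilon$. The resulting disturbances tend to zero, but the gap does not. □

**Theorem 9.** *Consider any rich game with at least three learners, each with at least two actions and one with at least three. The rules may depend on the entire game.*

*(i) For any deterministic rules, there is a convergent sequence of outsider policies against which the learners do not converge.*

*(ii) For any randomized rules, there is an outsider, allowed to randomize and to see the learners' past and current policies, whose policies converge and against which the learners fail to converge with positive probability.*

**Proof.** For (i), suppose that the rules converge under all convergent disturbances.

*Step 1: Two locks.* Apply Lemma 8 to the empty script with $\varepsilon=1/40$ and $\delta=1/2$, obtaining $\sigma_1$ and $\delta_1$. By (E2) and compactness, there is $\varepsilon_2\in(0,1/4]$ such that
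$$p\ge1-\varepsilon_2\ \text{ and }\ g\le\varepsilon_2\quad\Longrightarrow\quad d\le\delta_1/2\ \text{ or }\ x\le1/4.\tag{8}$$
Apply Lemma 8 to $\sigma_1$ with $\varepsilon_2$ and $\delta_1$, obtaining $\sigma_2$ and $\delta_2\le\delta_1$.

*Step 2: Three runs extending $\sigma_2$.* In **run I**, the only further disturbance is a permanent bonus $\delta_2$ for learner 3's second action. Equilibria of the limit game have $p=0$, so $d\to0$ by (E1). Choose $t_1$ after $\sigma_2$ such that $d\le\delta_2/2$ from round $t_1$ on.

**Run II** agrees with run I before $t_1$. From then on, the bonus goes to learner 3's first action, and learner 2 is shown its payoff vectors from run I. Learners 1 and 2 then see and play exactly what they do in run I. The disturbance needed for this has norm $2|p_{\rm II}-p_{\rm I}|\,|x-\frac12|\le\delta_2$.

Learner 3's observations depend only on its own bonuses. It therefore plays as it would if these were the only disturbances after $\sigma_2$, so $p\to1$. Choose $t_2\ge t_1$ such that $p\ge1-\varepsilon_2$ from round $t_2$ on.

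**Run III** agrees with run II before $t_2$. From then on, the only disturbances are learner 3's bonus and a penalty $\delta_2$ on learner 2's third action. Learner 3 plays as in run II, and $x\to0$ by (E3). Let $\tau\ge t_2$ be the first round with $d>\delta_1/2$. This run extends $\sigma_2$ with size $\delta_2$, so the second lock and (8) give $x^\tau\le1/4$.

*Step 3: Splicing.* **Run IV** agrees with run II before $t_2$. In rounds $t_2\le t<\tau$, learner 1 is shown its vectors from run III, and all other learners are shown their vectors from run II. Through round $\tau$, each learner plays as in the run it is shown.

In rounds $t_2\le t<\tau$, the resulting profile has $d\le\delta_1/2$. For learners 1 and 2, both the true and the displayed payoffs of the actions in Table 1 have absolute value at most $\delta_1/2$. So run IV extends $\sigma_1$ with size $\delta_1$, and the first lock bounds the gap in round $\tau$ by $1/40$.

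But in that round $x\le1/4$, $y\ge1/4$ and $p\ge3/4$. Learner 2's second action pays at least $1/8$, while it puts probability at least $1/4$ on an action that pays 0. Its gap is at least $1/32$, a contradiction.

*Step 4: Randomized rules.* Suppose that convergence is almost sure against every outsider as in (ii). Let a script now be an outsider's strategy for a fixed number of rounds.

Lemma 8 then holds with its conclusion required only with probability at least $9/10$. In its proof, end each extension at a fixed round by which a gap above $\varepsilon$ has occurred in that extension with probability more than $1/10$. Such gaps then occur infinitely often with probability at least $1/10$.

Choose $t_1$ and $t_2$ so that each defining property has probability at least $9/10$. Truncate the disturbances of runs II and IV to norms $\delta_2$ and $\delta_1$. Drive each learner by an independent random seed in every round, and couple the runs as follows.

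- Run II uses the seeds of run I, except for new seeds for learner 3 from $t_1$ on.
- Run III uses the seeds of run II, except for new seeds for learners 1 and 2 from $t_2$ on.
- Run IV uses the seeds of run III for learner 1, and those of run II for the others.

The outsider can implement each run. It sees the real learners' policies, and it simulates their counterparts in the other runs with seeds that no real learner uses. It can thus compute the required disturbances until a truncation first occurs, and it uses arbitrary ones of the allowed size afterwards, keeping learner 3's bonus.

With probability at least $7/10$, the properties of $t_1$ and $t_2$ and the second lock in run III all hold. On this event no truncation occurs before $\tau$, and Step 3 gives a gap of at least $1/32$ in run IV. The first lock allows this with probability at most $1/10$, again a contradiction. □

## 6 Conclusion

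For learners who see only their payoff vectors, it matters whether the other agents eventually stop moving or merely converge. In the first case, any number of learners can combine exact equilibrium play with $O(\sqrt T)$ regret. In the second, deterministic convergence in all finite games is possible exactly when there are at most two learners. Beyond two, neither time-dependent learning rates nor advance agreement on an equilibrium can restore it.

Two questions remain open. Our two-learner rules have arbitrarily small average regret, and we have not shown that it can be made to vanish. We have also not determined what randomized learners can achieve against an outsider that sees only the past.
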